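\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,hyperref}

\title{\LARGE\bf Distributed acquisition and perpetual station-keeping of a satellite constellation on finite propellant under small quasi-periodic perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized distributed control law that spreads satellites into an equally spaced ring and, with high probability, keeps them within tolerance for all time on a finite amount of propellant. The satellites measure only noisy angles to their neighbors and have no model of the perturbing forces. We assume that these forces derive from a sufficiently small analytic potential, quasi-periodic with Diophantine frequencies, whose averaged leading part depends only on the actions and satisfies a twist condition. The initial orbits have nearly equal periods and small nonzero eccentricities (and inclinations, in three dimensions), and the ring may drift slowly as a whole. Each satellite fires once whenever the mission clock doubles, spending $O(1/t)$ of velocity increment after time $t$. By carrying out a Kolmogorov--Arnold--Moser iteration along the closed-loop trajectory, we prove that the random part of the burns avoids resonances of all orders, even when the measurement errors are adversarial. We verify the condition on the averaged potential for a planar model of Mars and its moons and for an oblate planet in three dimensions. The smallness threshold is not computed. Finally, we show that neither the drift nor the condition on the averaged potential can simply be omitted.
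\end{abstract}

\section{INTRODUCTION}

The life of a satellite constellation is limited by its propellant. \textit{Acquisition}, which moves the satellites to their slots, is paid for once. \textit{Station-keeping}, which holds them there, is normally budgeted per year. In high orbits much of the disturbance is gravitational and dissipates no energy. This raises the question of whether a yearly charge is needed at all.

Distributed ring formation goes back to McInnes \cite{McInnes}. Sin, Yin and Arcak \cite{SYA} designed a passivity-based law with a time-varying gain for a chain of satellites around Mars. They proved stability for the unperturbed model and showed by simulation that the law tolerates the unmodeled gravity of Phobos and Deimos. Their analysis does not bound the propellant. Predictive control about a natural motion trajectory is applied to areostationary station-keeping in \cite{Gall}, where the cost is still an annual one.

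When the gravity field is known, one can instead look for orbits that do not drift apart. Such orbits have been designed for an oblate planet \cite{SA}, \cite{Koon}. The closest work to ours is that of Wiesel and Craft \cite{Wiesel}, \cite{Craft}, who compute Kolmogorov--Arnold--Moser (KAM) tori of the geopotential and find numerically that satellites on a common torus have almost no secular relative motion. This requires a model of the field and an accurate insertion. Hamiltonian control \cite{Vittot} creates an invariant torus using a model and a persistent control term. Delayed feedback \cite{Pyragas} needs no model, and its effort vanishes on a periodic orbit, but persistent measurement noise keeps it active.

In this paper, we prove that finite propellant can suffice for all time with no model of the perturbation and with noise that never decays. The result holds with high probability, for small perturbations that satisfy Assumptions 1 and 2, and for the nearly circular initial orbits \eqref{eq:init}. We keep the chain of relative angle measurements of \cite{SYA}, and our gain also varies in time, but it decays to zero. To our knowledge, no earlier result gives such a guarantee.

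The obstacle is resonance. At a resonance the perturbation can exert a steady force that differs from one satellite to the next, and a decaying gain eventually loses to any steady force. Resonances are dense and the controller does not know where they are. The KAM theorem alone does not help, because the measurement errors influence which orbit is approached. We add a random term to every burn and show that it defeats this influence on every scale.

\subsection{Preliminaries}

We use two tools. The first is a form of the averaging step of Arnold \cite{Arnold} and P\"oschel \cite{Poschel}. Let $(I,\varphi)\in\mathbb R^n\times\mathbb T^n$ be action-angle variables and let $\psi=\nu t\in\mathbb T^m$. For real $I_*$, write $\mathcal D(I_*,\rho,s)$ for the complex domain
\[
|I-I_*|_\infty<\rho,\qquad |\mathrm{Im}(\varphi,\psi)|_\infty<s,
\]
and $\|\cdot\|$ for the supremum norm. Fourier modes are $\kappa\in\mathbb Z^{n+m}$, with $\ell^1$ norm $|\kappa|$. For a subgroup $\Lambda$, let $[f]_\Lambda$ be the part of $f$ with modes in $\Lambda$. It is an average of translates of $f$, so $\|[f]_\Lambda\|\le\|f\|$. Set
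\[
K(\rho)=(\log 1/\rho)^2,\qquad \sigma(\rho)=(\log 1/\rho)^{-1/2}.
\]
The letter $Q$ denotes any factor bounded by a constant times a fixed power of $\log(1/\rho)$.

\textit{Lemma} 1. Fix an integer $P\ge9$ and $s_0>0$. Let $\rho$ be small in terms of $P,s_0,n,m$, let $s\in[s_0/2,s_0]$, and let $\Lambda\subset\Lambda'$ be subgroups. Suppose $h(I)+f$ is real analytic on $\mathcal D(I_*,\rho,s)$, where $f$ has modes in $\Lambda'$ and $\|f\|\le\mu$ with $\rho^P\le\mu\le\rho^8$. Suppose that on this domain
\begin{equation}\label{eq:div}
|\kappa\cdot(\nabla h(I),\nu)|\ge\rho
\end{equation}
for all $\kappa\in\Lambda'\setminus\Lambda$ with $|\kappa|\le K(\rho)$. Then there is a real analytic, $\psi$-dependent canonical map $\Phi$ on $\mathcal D(I_*,\rho/2,s-\sigma(\rho))$ that transforms the Hamiltonian into $h+[f]_\Lambda+f'+f''$, where $f'$ has modes in $\Lambda$ and
\[
\|\Phi-\mathrm{id}\|\le\rho^5,\quad \|f'\|\le\mu^2\rho^{-3},\quad \|f''\|\le\rho^P.
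\]
The map $\Phi$ is a composition of flows of functions with modes in $\Lambda'$.

\textit{Proof.} Add $\nu\cdot J$ to the Hamiltonian, with $J$ conjugate to $\psi$. We perform $P$ steps, each reducing the two widths by $\rho/(2P)$ and $\sigma/P$. Before step $p$, the perturbation is $z_p+f_p$, where $z_p$ has modes in $\Lambda$ and
\[
\|z_p\|\le2\mu,\qquad \|f_p\|\le\mu(\mu\rho^{-3}/2)^p.
\]
Initially $z_0=0$ and $f_0=f$. Split $f_p-[f_p]_\Lambda=f^<+f^>$ according to whether $|\kappa|\le K$ or not.

By \eqref{eq:div}, the equation $\{h+\nu\cdot J,\chi\}=-f^<$ can be solved mode by mode with $\|\chi\|\le Q\rho^{-1}\|f_p\|$. By Cauchy estimates, the flow $X^\tau$ of $\chi$ exists on the reduced domain for $0\le\tau\le1$ and moves $(I,\varphi)$ by at most $Q\rho^{-2}\|f_p\|$. Composing with $X^1$ gives $z_{p+1}=z_p+[f_p]_\Lambda$ and
\[
f_{p+1}=f^>+\int_0^1\{z_p+f_p-(1-\tau)f^<,\chi\}\circ X^\tau\,d\tau .
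\]
The integral is at most $Q\mu\rho^{-2}\|f_p\|$. On the reduced domain,
\[
\|f^>\|\le Qe^{-K\sigma/(2P)}\|f_p\|\le\rho^P\|f_p\|.
\]
Hence $\|f_{p+1}\|\le\frac12\mu\rho^{-3}\|f_p\|$, which closes the induction. Each operation keeps the modes in $\Lambda'$. Take $f'=\sum_{p=1}^{P-1}[f_p]_\Lambda$ and $f''=f_P$, and sum the displacements. \hfill$\square$

The second tool is a randomized version of the strategy that avoids rationals in Schmidt's game \cite{Schmidt}. Throughout the paper, $t_k=2^kT$.

\textit{Definition} 1. A process $Y_k\in\mathbb R^n$, adapted to a filtration $(\mathcal F_k)$, is \textit{$(c,C)$-evasive} if the following hold. First, $|Y_{k+1}-Y_k|_\infty\le C/t_k$. Second, for every choice of $n$ signs, with probability at least $1/18$ given $\mathcal F_k$, all components of $Y_{k+1}-Y_k$ have the chosen signs and modulus at least $c/t_k$.

\textit{Lemma} 2. Let $k'\le k''\le k'''$ and let $Y$ be $(c,C)$-evasive from $k'$ to $k'''$. There is $\gamma\in(0,1]$, depending only on $c/C$, such that for all $\mathcal F_{k'}$-measurable $p\ne0$ and $z$,
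\[
\mathbb P\Big(|p\cdot Y_{k'''}-z|<\frac{c|p|_1}{2t_{k''}}\ \Big|\ \mathcal F_{k'}\Big)\le2\Big(\frac{t_{k'}}{t_{k''}}\Big)^\gamma .
\]

\textit{Proof.} Normalize $|p|_1=1$, and choose an integer $d\ge1$ with $2^{1-d}C\le c/2$. The steps from $k'$ to $k''$ contain $\lfloor(k''-k')/d\rfloor$ consecutive blocks of length $d$. Consider a block starting at $k$. With conditional probability at least $18^{-d}$, all of its steps move $p\cdot Y$ away from $z$, the first by at least $c/t_k$. The steps after the block have total size at most $2^{1-d}C/t_k\le c/(2t_k)$. One such block therefore excludes the event in question. Its probability is at most $(1-18^{-d})^{\lfloor(k''-k')/d\rfloor}$. \hfill$\square$

\section{SYSTEM DYNAMICS}

\subsection{Satellite Model}

We choose units in which the gravitational parameter, the nominal radius and the nominal angular velocity equal one. Satellite $i=1,\dots,N$ has position $q_i\in\mathbb R^n$, where $n=2$ or $3$, and obeys
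\begin{equation}\label{eq:eom}
\ddot q_i=-\frac{q_i}{|q_i|^3}-\nabla_q\big(\varepsilon R+\varepsilon^{1+b}S_i\big)(q_i,\nu t)+u_i .
\end{equation}
Here $u_i$ is the thrust per unit mass and $b\in(0,1]$ is fixed. Propellant is measured by the velocity increment $\int|u_i|\,dt$. The potentials $R$ and $S_i$ are real analytic and bounded on a fixed complex neighborhood $\mathcal U$ of $\{0.9\le|q|\le1.1\}\times\mathbb T^m$, with $|S_i|\le1$ there. The controller knows none of $\varepsilon$, $R$, $S_i$, $\nu$.

We use Poincar\'e variables \cite{MD}. Let $L$ be the square root of the semimajor axis, $e$ the eccentricity, $\iota$ the inclination, and $A=L\sqrt{1-e^2}$ the angular momentum. The actions are $I=(L,G)$, where
\[
G=(\Gamma,Z)=\big(L-A,\ A(1-\cos\iota)\big).
\]
The angles are $\varphi=(\lambda,g_1,g_2)$: the mean longitude, and the negatives of the longitudes of periapsis and node. For $n=2$ the orbits are prograde, and all quantities normal to the plane are omitted. For small $\eta>0$ we work on the action set
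\[
\mathcal A=\{|L-1|\le\eta,\ \ \eta/2\le e,\iota\le3\eta\}.
\]
The free motion has Hamiltonian $h_0+f_0$, where
\[
h_0=-\frac1{2L^2},\qquad f_0=\varepsilon R+\varepsilon^{1+b}S_i .
\]
It is analytic on a complex neighborhood of $\mathcal A\times\mathbb T^{n+m}$ of some width $s_0>0$.

\textit{Assumption} 1. There are $c_\nu,\tau>0$ such that $|l\cdot\nu|\ge c_\nu|l|^{-\tau}$ for all $l\in\mathbb Z^m\setminus\{0\}$.

\textit{Assumption} 2. The average $W$ of $R$ over $\lambda$ and $\psi$ depends only on $I$, and $\det\partial_G^2W\ne0$ on $\mathcal A$.

Almost every $\nu$ satisfies Assumption 1, and the nominal orbit is allowed to be in resonance with $\nu$. The twist condition in Assumption 2 says that the precession rates vary with the shape and tilt of the orbit. It places no restriction on $S_i$.

Let $u_r,u_\theta,u_n$ be the radial, transverse and normal components of thrust. Write $r=|q|$ and let $\upsilon$ be the argument of latitude. Differentiating the Kepler energy and the angular momentum shows that thrust contributes
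\begin{align*}
\dot L&=L^3(\dot r u_r+Au_\theta/r),\qquad \dot\Gamma=\dot L-ru_\theta,\\
\dot Z&=r(1-\cos\iota)u_\theta+r\sin\iota\cos\upsilon\,u_n .
\end{align*}
On $\mathcal A$, these contributions are
\begin{subequations}\label{eq:gauss}
\begin{align}
\dot L&=u_\theta+O(\eta)|u|,\\
\dot\Gamma&=e\sin(\lambda+g_1)u_r+O(\eta^2)|u_r|+O(\eta)|u_\theta|,\\
\dot Z&=\iota\cos(\lambda+g_2)u_n+O(\eta^2)|u|.
\end{align}
\end{subequations}
Constants in $O(\cdot)$ are always absolute, while those in $O_\eta(\cdot)$ may depend on $\eta$. Thrust contributes $O_\eta(|u|)$ to $\dot\varphi$. The azimuth $\theta$ of $q$ in the reference plane, followed continuously in $\mathbb R$, satisfies $\theta=\lambda+O(\eta)$.

The mission clock starts at $t=T$, when we assume, for all $i$ and $i'$,
\begin{equation}\label{eq:init}
|L_i-1|\le\frac1T,\quad \eta\le e_i,\iota_i\le2\eta,\quad |\theta_i-\theta_{i'}|\le2\pi .
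\end{equation}
This includes a cluster released from one vehicle.

\subsection{Interconnections}

Link $l=1,\dots,N-1$ joins satellites $l$ and $l+1$. At the times $t_k$, $k\ge0$, it reports
\begin{equation}\label{eq:meas}
y_{l,k}=\theta_l(t_k)-\theta_{l+1}(t_k)-\frac{2\pi}N+\xi_{l,k},
\end{equation}
where $|\xi_{l,k}|\le\delta$ and $N\delta\le1$. Each satellite has a clock and can point its thrust in its local orbital frame. It uses no other measurements.

We call $[t_k,t_{k+1}]$ \textit{epoch} $k$. In each epoch $k\ge1$, every link carries one number, and every satellite fires for an interval of length $2\pi$ inside $[t_k,t_k+\Delta]$. The constant $\Delta\ge2\pi$ allows for communication delays. During the burn, the delivered thrust may differ from the command by up to $\eta/t_k$.

The measurement errors, delays and thrust errors may be chosen by an adversary who knows the field and the whole past, but not the random draws of later epochs. Let $\mathcal F_k$ contain everything up to time $t_k$ except the draws of epoch $k$, which are independent of $\mathcal F_k$.

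\section{CONTROL STRATEGY}

The law has a coordination part, which corrects the spacing, and an internal part, which turns the correction into a burn and adds a random term. There is no thrust in epoch $0$.

\subsection{Constellation Coordination Control}

In epoch $k\ge1$, satellite $1$ draws $w_{1,k}=\pm1$ with equal probabilities. The number passed along the chain is updated by
\begin{equation}\label{eq:coord}
w_{l+1,k}=w_{l,k}+3y_{l,k}-2y_{l,k-1}.
\end{equation}
Satellite $i$ aims to change its mean motion by $w_{i,k}/t_k$. The random sign is common to all satellites, so it shifts the frequency of the ring with little effect on the spacing.

\subsection{Internal Control}

Satellite $i$ draws independent uniform phases $\alpha_{i,k},\beta_{i,k}\in[0,2\pi)$. During its burn it commands
\begin{subequations}\label{eq:burn}
\begin{align}
u_\theta&=-\mathrm{sat}(w_{i,k})/(6\pi t_k),\\
u_r&=D\cos(t+\alpha_{i,k})/t_k,\\
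u_n&=D\cos(t+\beta_{i,k})/t_k,
\end{align}
\end{subequations}
where $\mathrm{sat}$ clips to $[-111,111]$ and $D$ is an absolute constant chosen below. Since the $t_k$ grow geometrically, every realization satisfies
\begin{equation}\label{eq:fuel}
|u_i(t)|\le\frac Ct,\qquad \int_t^\infty|u_i(t')|\,dt'\le\frac Ct\qquad(t\ge T)
\end{equation}
with an absolute constant $C$. It remains to show that so little thrust holds the ring together.

\section{STABILITY ANALYSIS}

\textit{Theorem} 1. There are absolute constants $\eta_0,D,C>0$ with the following property. Let $0<\eta\le\eta_0$ and let Assumptions 1 and 2 hold. Then there are $T_0(\eta,\Delta)$, $a(\eta,b)>0$ and $\varepsilon_0(\eta,\Delta,b,\nu,R,\mathcal U)>0$ such that the following is true whenever
\[
0<\varepsilon\le\varepsilon_0,\qquad T_0\le T\le\varepsilon^{-a},\qquad N\delta\le1 .
\]
For all $S_i$, all initial states \eqref{eq:init} and every adversary, the law \eqref{eq:coord}--\eqref{eq:burn} obeys the thrust and propellant bounds \eqref{eq:fuel}, and with probability at least $1-N\varepsilon^a$:
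\begin{enumerate}
\item the osculating actions of every satellite remain in $\mathcal A$ for all $t\ge T$;
\item for all $t\ge4T$ and all $i<i'$,
\begin{equation}\label{eq:spacing}
\Big|\theta_i-\theta_{i'}-\frac{2\pi(i'-i)}N\Big|\le5(i'-i)\delta+C\eta;
\end{equation}
\item all $\theta_i(t)/t$ converge to a common limit $\omega_\infty$, with $|\omega_\infty-1|\le C/T$.
\end{enumerate}

The proof has three parts. We first build coordinates, following each satellite, in which the perturbation is negligible for as long as certain nonresonance tests are passed. We then analyze the feedback loop in these coordinates. Finally, we bound the probability of ever failing a test.

Constants are chosen in the order $D,\eta_0,T_0,\varepsilon_0$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform in time, $N$, $T$, $S_i$ and the realization. Set
\[
B=\lceil200/b\rceil,\quad P=9B,\quad \rho_1=\varepsilon^{b/12},\quad \rho_{j+1}=\rho_j^B .
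\]
Then
\begin{equation}\label{eq:scales}
\varepsilon\le\rho_1^{12},\qquad \rho_j^P=\rho_{j+1}^9,\qquad \rho_2^{1/8}\le\varepsilon^2 .
\end{equation}
We will take $a\le b/48$, so that $T\le\rho_1^{-1/4}$. The widths $s_j=s_{j-1}-2\sigma(\rho_j)$ stay above $s_0/2$ for small $\varepsilon$.

Let $k_0=0$, and for $j\ge1$ let $k_j$ be the least $k$ with $t_k\ge\rho_j^{-2}$. We call $[t_{k_j},t_{k_{j+1}}]$ \textit{stage} $j$. Stage $0$ is declared \textit{regular} and uses the Poincar\'e variables.

Suppose stage $j-1$ is regular. For a given satellite, let $h_{j-1}+f_{j-1}$ be its Hamiltonian in the coordinates of that stage, and let $I^j$ be its action in those coordinates at time $t_{k_j}$. Write $\kappa=(\kappa_\lambda,\kappa_g,\kappa_\psi)$. The \textit{divisors} of stage $j$ are the following functions $F(I)$, for $|\kappa|\le K(\rho_j/2)$:
\begin{align*}
j=1:&\quad \kappa_\lambda L^{-3}+\kappa_\psi\cdot\nu &&(\kappa_\lambda\ne0),\\
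&\quad \kappa_g\cdot\partial_GW(I) &&(\kappa_g\ne0);\\
j\ge2:&\quad \kappa\cdot(\nabla h_{j-1}(I),\nu) &&((\kappa_\lambda,\kappa_g)\ne0).
\end{align*}
Stage $j$ is regular if, for every satellite and each of its divisors,
\begin{equation}\label{eq:test}
|F(I^j)|\ge\rho_j^{9/10}.
\end{equation}
The next lemma supplies the coordinates that continue this inductive definition. The test belongs to the analysis only; the controller never evaluates it.

\textit{Lemma} 3. In a regular stage $j$, each satellite has canonical coordinates, determined at time $t_{k_j}$, with Hamiltonian $h_j(I)+f_j$ and the following properties.
\begin{enumerate}
\item[(i)] Near the trajectory, the map to Poincar\'e variables is $o(1)$-close to the identity in $C^1$. Along the trajectory, the first derivatives of $f_j$ are $o(t^{-2})$.
\item[(ii)] If $j\ge1$, the derivatives of $h_j-h_0-\varepsilon W$ up to order three are $o(\varepsilon)$ on the complex ball $|I-I^j|_\infty\le\rho_j/8$.
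\item[(iii)] If $j\ge1$, the change of coordinates at $t_{k_j}$ alters $I$, $\varphi$ and the frequency $\omega:=\partial_Lh_j(I)$ by $o(1/t_{k_j})$.
\item[(iv)] From any time $t\ge T$ to the end of stage $j$, the action varies by $O(1/t)$, jumps included. The osculating action stays in $\mathcal A$.
\end{enumerate}

\textit{Proof.} We use induction on $j$. For $j=0$, property (i) follows from $\varepsilon\le\rho_1^{12}$ and $t\le2\rho_1^{-2}$.

For $j\ge1$, the divisors have first derivatives bounded by $Q$. So \eqref{eq:test} gives $|F|\ge\rho_j$ on the complex ball of radius $\rho_j$ about $I^j$. Assumption 1 gives the same bound for $\kappa_\psi\cdot\nu$ when $0<|\kappa_\psi|\le K(\rho_j)$. This verifies \eqref{eq:div} in each application below.

For $j=1$ we apply Lemma 1 twice, because $h_0$ depends on $L$ alone. Let $\Lambda_g=\{\kappa:\kappa_\lambda=0,\ \kappa_\psi=0\}$. First use radius $\rho_1$, with $\Lambda=\Lambda_g$, $\Lambda'=\mathbb Z^{n+m}$ and $\mu=(\|R\|+1)\varepsilon$. The result is
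\[
h_0+\varepsilon\big(W(I)+\tilde f(I,g)\big)+f'',
\]
where $\|f''\|\le\rho_1^P$ and
\[
\|\tilde f\|\le\varepsilon^b+(\|R\|+1)^2\varepsilon\rho_1^{-3}\le(\rho_1/2)^8 .
\]
Next apply Lemma 1 to $W+\tilde f$, with radius $\rho_1/2$, $\Lambda=\{0\}$, $\Lambda'=\Lambda_g$ and $\mu=(\rho_1/2)^8$. Its generating functions do not involve $\lambda$ or $\psi$, so this map is time independent and preserves $h_0(L)$. We obtain $h_1+f_1$ with
\[
\|h_1-h_0-\varepsilon W\|\le2\varepsilon\rho_1^8 .
\]

For $j\ge2$, property (iv) of the previous stage gives $|I^j-I^{j-1}|=O(\rho_{j-1}^2)$. Thus the ball of radius $\rho_j$ about $I^j$ lies in the ball of radius $\rho_{j-1}/8$ about $I^{j-1}$. By \eqref{eq:step} below, $\|f_{j-1}\|\le2\rho_j^9$. Apply Lemma 1 once, with radius $\rho_j$, $\Lambda=\{0\}$, $\Lambda'=\mathbb Z^{n+m}$ and $\mu=\rho_j^8$. It gives $\|h_j-h_{j-1}\|\le2\rho_j^8$.

In both cases, the map $\Phi_j$ from new to old coordinates and the new remainder satisfy
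\begin{equation}\label{eq:step}
\|\Phi_j-\mathrm{id}\|\le2\rho_j^5,\qquad \|f_j\|\le2\rho_{j+1}^9
\end{equation}
on $\mathcal D(I^j,\rho_j/4,s_j)$. On the ball of radius $\rho_j/8$, with real angles, Cauchy estimates show that $\Phi_j$ is $O(\rho_j^4)$-close to the identity in $C^1$ and that the first derivatives of $f_j$ are $O(\rho_{j+1}^8)$. Since $\sum_j\rho_j^4=o(1)$ and $t\le2\rho_{j+1}^{-2}$, we get (i). The derivatives in (ii) are $O(\varepsilon\rho_1^5+\sum_{j\ge2}\rho_j^5)=o(\varepsilon)$.

By the contraction principle, the state of the satellite has a preimage under $\Phi_j$ within distance $2\rho_j^5$. The function $\partial_Lh$ changes by $O(\rho_j^7)$. As $t_{k_j}\le2\rho_j^{-2}$, we get (iii).

For any $j\ge0$, the equations of motion are Hamilton's equations for $h_j+f_j$, plus the thrust terms multiplied by the inverse Jacobian of the coordinate map. By (i),
\begin{subequations}\label{eq:normal}
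\begin{align}
\dot I&=\text{right side of \eqref{eq:gauss}}+o(1)|u|+o(t^{-2}),\\
\dot\lambda&=\omega+O_\eta(|u|)+o(t^{-2}),
\end{align}
\end{subequations}
with \eqref{eq:gauss} evaluated at the osculating elements. Together with \eqref{eq:fuel} and (iii), this bounds the variation of $I$ by $O(1/t)$ until a first exit from the domain. For large $T_0$, that bound keeps the osculating action in the interior of $\mathcal A$. For $j\ge1$ it also keeps $I$ within $O(\rho_j^2)$ of $I^j$. So no exit occurs, which proves (iv). \hfill$\square$

From now on, $\omega_i$ and $G_i$ refer to these coordinates. At $t_{k_j}$ we use the old coordinates and count the jump as part of the next epoch. We now describe the effect of one epoch.

\textit{Lemma} 4. If epoch $k$ lies in a regular stage, then for $t\in[t_k,t_{k+1}]$, and with $w_{i,0}=0$,
\begin{align}
t_k\big(\omega_i(t_{k+1})-\omega_i(t_k)\big)&=\mathrm{sat}(w_{i,k})+O(\eta),\label{eq:freq}\\
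\theta_i(t)-\theta_i(t_k)&=\omega_i(t_{k+1})(t-t_k)+O(\eta).\label{eq:phase}
\end{align}
Moreover, $D$ can be chosen so that, for each $i$, the process
\[
Y_k=\big(\omega_1(t_k),\,G_i(t_k)\big),\qquad k\ge1,
\]
is $(\eta,C)$-evasive during regular stages, with $C$ absolute.

\textit{Proof.} Integrating \eqref{eq:normal} over the epoch shows that $L$ changes by $(-\mathrm{sat}(w_{i,k})/3+O(\eta))/t_k$. By Lemma 3, $\partial_L\omega=-3+O(\eta)$ and $\partial_G\omega=o(1)$. This gives \eqref{eq:freq}.

After the burn, $\omega_i(t)=\omega_i(t_{k+1})+o(1/t_k)$. Before the burn ends, the difference is $O(1/t_k)$ for a time at most $\Delta$. The direct effect of thrust on $\lambda$ is $O_\eta(1/t_k)$. Taking $T_0$ large and using $\theta=\lambda+O(\eta)$ gives \eqref{eq:phase}.

The osculating $L$ equals $1+O(1/T)+o(1)$. Hence, for large $T_0$ and small $\varepsilon$, the osculating $e$ and $\iota$ change by at most $\eta^2$ on $[t_k,t_k+\Delta]$. On the same interval, the angles $\lambda+g_1$ and $\lambda+g_2$ stay within $\eta$ of $t+\alpha^0$ and $t+\beta^0$, where $\alpha^0,\beta^0$ are $\mathcal F_k$-measurable. Integrating over any burn interval of length $2\pi$ yields
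\[
t_k\big(G_i(t_{k+1})-G_i(t_k)\big)=\pi D\begin{bmatrix}e\sin(\alpha^0-\alpha_{i,k})\\ \iota\cos(\beta^0-\beta_{i,k})\end{bmatrix}+E .
\]
Here $e,\iota$ are taken at $t_k$, and $|E|_\infty\le C_1\eta(1+D\eta)$ with $C_1$ absolute and independent of $D$. This bound holds for every delay and thrust error.

Choose $D$ with $\pi D/4\ge2C_1+1$, and take $\eta_0\le1/D$. Each trigonometric factor has a prescribed sign and modulus at least $1/2$ with probability $1/3$. Since $e,\iota\ge\eta/2$, the corresponding component of the right side then has that sign and modulus at least $\eta$. By \eqref{eq:freq}, $t_k$ times the increment of $\omega_1$ is $w_{1,k}+O(\eta)$. The draws are independent, so every sign pattern has probability at least $1/18$. \hfill$\square$

We can now close the feedback loop.

\textit{Lemma} 5. During regular stages, \eqref{eq:spacing} holds for $t\ge4T$, and
\begin{equation}\label{eq:lock}
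\omega_i(t_k)-\omega_1(t_k)=O(1/t_k).
\end{equation}

\textit{Proof.} Fix $i<i'$ and set $X=\theta_i-\theta_{i'}-2\pi(i'-i)/N$ and $V=\omega_i-\omega_{i'}$. A subscript $k$ denotes the value at $t_k$. By \eqref{eq:phase},
\begin{equation}\label{eq:XV}
X_{k+1}=X_k+t_kV_{k+1}+O(\eta).
\end{equation}
The initial conditions give $|X_0|\le13$ and $|V_0|\le7/T$, so $|X_1|\le21$ for small $\eta_0$.

Suppose $k\ge1$ and $|X_{k-1}|,|X_k|\le21$ for all pairs. Summing \eqref{eq:coord} along the chain gives
\[
w_{i',k}-w_{i,k}=3(X_k+\xi_k)-2(X_{k-1}+\xi_{k-1}),
\]
where $\xi_k=\sum_{l=i}^{i'-1}\xi_{l,k}$ satisfies $|\xi_k|\le(i'-i)\delta\le1$. Taking $i=1$ shows that $|w_{i',k}|\le111$, so the saturation is inactive.

By \eqref{eq:XV} for the previous epoch, $t_kV_k=2(X_k-X_{k-1})+O(\eta)$. Then \eqref{eq:freq} gives
\[
t_kV_{k+1}=-X_k-3\xi_k+2\xi_{k-1}+O(\eta),
\]
and therefore
\[
X_{k+1}=-3\xi_k+2\xi_{k-1}+O(\eta).
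\]
The $O(\eta)$ terms involve only satellites $i$ and $i'$, so they do not accumulate along the chain. In particular $|X_{k+1}|\le6$, which closes the induction and proves \eqref{eq:spacing} at $t_2,t_3,\dots$. Between these times, \eqref{eq:phase} shows that $X$ is within $O(\eta)$ of its linear interpolant. Finally, \eqref{eq:XV} and the bound on $V_0$ give \eqref{eq:lock}. \hfill$\square$

It remains to estimate the probability that a test fails.

\textit{Lemma} 6. Given that stage $j-1$ is regular, stage $j$ fails to be regular with probability at most $N\rho_j^{\gamma/5}$, where $\gamma=\gamma(\eta)\in(0,1]$.

\textit{Proof.} Write $\rho=\rho_j$. Fix a satellite $i$ and one of its divisors $F$. Near the trajectory in stage $j-1$, the first and second derivatives of $F$ are at most $Q$. We claim that there
\begin{equation}\label{eq:grad}
|\nabla F|\ge\rho^{1/8}.
\end{equation}
For $j=1$, the gradient is bounded below by a constant, by the form of the divisors and Assumption 2. For $j\ge2$, Lemma 3(ii) shows that the $LL$ entry of $\nabla^2h_{j-1}$ is $-3L^{-4}+o(1)$, and that the other entries are at most a constant times $\varepsilon$. The Schur complement of the $LL$ entry is $\varepsilon(\partial_G^2W+o(1))$. The inverse Hessian is therefore bounded by a constant times $1/\varepsilon$. Since $\nabla F=\nabla^2h_{j-1}\,(\kappa_\lambda,\kappa_g)$, the claim follows from \eqref{eq:scales}.

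Let $k'$ and $k''$ be the least indices with $t_{k'}\ge\rho^{-1/2}$ and $t_{k''}\ge\rho^{-3/4}$. Then $k_{j-1}<k'\le k''\le k_j$. From $t_{k'}$ to $t_{k_j}$, the action moves by $O(\rho^{1/2})$. The map $I\mapsto(\omega,G)$ and its local inverse have bounded first and second derivatives. Expanding $F$ in the variables $(\omega,G)$ about their values at $t_{k'}$ gives
\[
\big|F(I^j)-\big(p\cdot(\omega_i,G_i)(t_{k_j})-z\big)\big|\le Q\rho .
\]
Here $p$ and $z$ are $\mathcal F_{k'}$-measurable. By \eqref{eq:grad}, $c\rho^{1/8}\le|p|_1\le Q$ for a constant $c>0$.

By \eqref{eq:lock}, replacing $\omega_i(t_{k_j})$ by $\omega_1(t_{k_j})$ costs at most $Q\rho^2$. Thus
\[
|F(I^j)|\ge|p\cdot Y_{k_j}-z|-Q\rho .
\]
By Lemma 4, we may apply Lemma 2 with $k'''=k_j$. Except with probability $4\rho^{\gamma/4}$,
\[
|F(I^j)|\ge\tfrac14c\eta\rho^{7/8}-Q\rho\ge\rho^{9/10}.
\]
Each of the $N$ satellites has at most $Q$ divisors, and $4Q\rho^{\gamma/4}\le\rho^{\gamma/5}$. \hfill$\square$

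\textit{Proof of Theorem} 1. By Lemma 6, all stages are regular except with probability
\[
N\sum_{j\ge1}\rho_j^{\gamma/5}\le N\rho_1^{\gamma/6}=N\varepsilon^a,\qquad a=\frac{b\gamma}{72}.
\]
On that event, Lemmas 3 and 5 give the first two conclusions. By \eqref{eq:freq}, $\omega_1(t_k)$ has increments $O(1/t_k)$, so it converges to some $\omega_\infty=1+O(1/T)$. By \eqref{eq:lock}, every $\omega_i(t_k)$ has the same limit. Summing \eqref{eq:phase} gives $\theta_i(t)/t\to\omega_\infty$. \hfill$\square$

\section{EXAMPLES}

We verify Assumption 2 for two gravity fields.

First consider the planar model of \cite{SYA}, with moons on circular orbits of radii $a_p$:
\[
R=-\sum_p\frac{c_p}{|q-a_p(\cos(\psi_p+\psi_p^0),\sin(\psi_p+\psi_p^0))|},\quad c_p>0 .
\]
We allow any $a_p\in(0,0.9)\cup(1.1,1.8]$. Relative to the areostationary radius, Phobos has $a_p\approx0.45$ and Deimos has $a_p\approx1.15$. Averaging one inverse distance over $\psi_p$ gives
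\[
\sum_{l\ge0}b_l\,a_p^{2l}r^{-2l-1}\quad\text{or}\quad\sum_{l\ge0}b_l\,a_p^{-2l-1}r^{2l}
\]
for an inner or an outer moon, respectively, where $b_l=16^{-l}\binom{2l}{l}^2$. These are central potentials, so $W$ depends only on $I$. It is even in $e$, and hence analytic at $\Gamma=0$.

At $L=1$, the mean of $r^x$ over $\lambda$ is
\begin{multline*}
\frac1{2\pi}\int_0^{2\pi}(1-e\cos v)^{x+1}dv=1+\frac{x(x+1)}4e^2\\
+\frac{(x+1)x(x-1)(x-2)}{64}e^4+\cdots .
\end{multline*}
Since $e^2=2\Gamma-\Gamma^2$, its second derivative in $\Gamma$ at zero is
\[
x(x+1)(x^2-3x-2)/8 .
\]
This vanishes for $x=-1,0$, is positive for $x\le-3$ and $x\ge4$, and equals $-3$ for $x=2$. The only negative term is thus $l=1$ for an outer moon. Its sum with the term $l=3$ is
\[
a_p^{-7}\Big(\frac{525}{64}-\frac34a_p^4\Big)>0\qquad(a_p\le1.8).
\]
Hence $\partial_\Gamma^2W(1,0)<0$ for all mass ratios, and Assumption 2 holds for all sufficiently small $\eta$.

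Next let $n=3$ and let $R$ be the oblateness potential
\[
R=\frac{3q_3^2/|q|^2-1}{2|q|^3},
\]
where $q_3$ is the height above the equator. With $A=L-\Gamma$ and $A_z=A-Z$, its average is
\[
W=\frac{A^{-3}-3A_z^2A^{-5}}{4L^3}.
\]
The change from $(\Gamma,Z)$ to $(A,A_z)$ is affine and unimodular. At $L=A=A_z=1$,
\[
\det\partial_G^2W=\frac1{16}\det\begin{bmatrix}-78&30\\30&-6\end{bmatrix}=-27 .
\]
Again Assumption 2 holds for all sufficiently small $\eta$. The potentials $S_i$ can then represent inclined and eccentric moons, the Sun, and rotating harmonics of the planet. These must be analytic on $\mathcal U$, quasi-periodic with frequencies satisfying Assumption 1, and of size at most $\varepsilon^{1+b}$.

\section{RESULTS}

In either example, fix a Diophantine $\nu$, a number of satellites $N$ and a noise level $\delta\le1/N$. Prescribe any neighbor spacing tolerance above $5\delta$, any positive thrust limit, any positive propellant budget, and any confidence below one. Choosing $\eta$ small and then $T$ large, Theorem 1 meets all of these requirements from the initial states \eqref{eq:init}, for every sufficiently small $\varepsilon$ and for all time after acquisition. Each satellite makes at most $\log_2(t/T)$ burns by time $t$. Three observations show the limits of this conclusion.

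\textit{Assumption 2 cannot simply be omitted.} Let $n=2$, and let the perturbation be the constant force $(\varepsilon,0)$. Under a total perturbing force $\mathbf f$, the eccentricity vector satisfies
\[
\dot{\mathbf e}=2(\mathbf f\cdot\dot q)q-(q\cdot\dot q)\mathbf f-(q\cdot\mathbf f)\dot q .
\]
On $\mathcal A$, for small $\eta$, its second component obeys
\[
\dot{\mathbf e}_2\le-\varepsilon\big(1+\sin^2\theta+O(\eta)\big)+3|u|\le-\frac\varepsilon2+3|u| .
\]
Since $|\mathbf e|\le3\eta$, every control that remains in $\mathcal A$ spends at least $\varepsilon(t-T)/6-2\eta$ by time $t$.

\textit{The ring must in general be allowed to drift.} This is the classical east--west station-keeping cost. Let $n=2$, take the central potential $R=-1/(2r^3)$, which satisfies Assumption 2 by the computation above, and add the equatorial ellipticity $S_i=c\,r^{-3}\cos2(\theta-t)$ with a small $c>0$. Then
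\[
\dot A=2c\,\varepsilon^{1+b}r^{-3}\sin2(\theta-t)+ru_\theta .
\]
Suppose a satellite stays in $\mathcal A$ while $\theta-t$ stays in a compact interval containing no multiple of $\pi/2$. The first term then has a fixed sign and is bounded away from zero, while $A$ is bounded. The propellant therefore grows at least linearly. For $N=3$ or $N\ge5$, every equally spaced set of sufficiently narrow planet-fixed slots contains such an interval. Theorem 1 applies to this same field, at the price of a common drift of at most $C/T$.

\textit{The rate $1/t$ is optimal in the linear drift model.} Consider one link with
\[
\ddot X=-3(u_{\theta,1}-u_{\theta,2}),
\]
and suppose $X$ is observed, even continuously, with error at most $\delta\in(0,1]$. Let a possibly randomized law keep $X$ bounded with probability above $1/2$, for every such error and every $|\dot X(T)|\le1/T$. Suppose each satellite always spends at most $U(t)<\infty$ after time $t$.

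Fix $t\ge T$. Compare two runs with the same random draws, the same $X(T)$, and initial rates $0$ and $\delta/t$. The measurement error can make their observations, and hence their controls, agree until time $t$. With positive probability both runs stay bounded. Their rates converge because the propellant is finite, so both limits are zero. The four subsequent thrust histories must then remove the difference $\delta/t$, which gives $U(t)\ge\delta/(12t)$. We do not claim this lower bound for the full model \eqref{eq:eom}.

\section{CONCLUSION}

We have shown that small, unmodeled, quasi-periodic gravity need not impose a recurring propellant cost on relative station-keeping. Under a Diophantine condition and a twist condition, a law that uses only noisy angles between neighbors acquires an equally spaced ring and, with high probability, holds it forever on a finite budget. The coordination term locks the mean motions together, and the random term keeps the satellites away from resonances that they never have to identify.

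Several questions stand between this result and a flight implementation. The threshold $\varepsilon_0$ and the exponent $a$ given by our proof are very small, and we have not shown that the actual Martian perturbations lie below the threshold. The model excludes drag, mutual attraction and a minimum impulse size, and it does not address collisions during acquisition. Explicit thresholds for a given planet, and a recovery mode that raises the probability of success to one, are natural next steps.

\end{document}
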